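# NONCONVERGENCE CAUSED BY INERTIA AND SHARP CONVERGENCE THRESHOLDS FOR TWO PROJECTION METHODS FOR MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection methods SAIS and CGAIS of Muhammad, Tammer, Awwal, Elster and Ma use inertia only in the secant pair that defines the search direction. We show that such inertia can destroy convergence. Let $r>0$ be the shift in the secant pair. Without inertia or constraints, both methods solve every solvable monotone $L$-Lipschitz equation with $L^2<r$. For gradients of $\mu$-strongly convex functions, $\sqrt{L+r}-\sqrt{\mu+r}<1$ suffices. Both thresholds are sharp when the initial trial step is at most one. With any positive inertial parameters and a relaxation factor in $(1,2)$, SAIS fails from suitable starting points on every solvable nonsingular affine monotone equation over $\mathbb R^n$ or $\mathbb R^n_+$, unless the matrix is a multiple of the identity or has a nonreal eigenvalue on one of two explicit curves. If the matrix is also positive definite and there are no constraints, CGAIS fails for suitable, arbitrarily small inertial parameters. The published convergence theorem is therefore false, and we give a simple repair.

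**Keywords.** Counterexample; Derivative-free method; Inertial method; Nonlinear monotone equations; Projection method.

## 1. INTRODUCTION

Let $\Lambda\subseteq\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$. Consider the problem
$$F(x)=0,\qquad x\in\Lambda,\tag{1.1}$$
with solution set $\chi$.

**Definition 1.1.** The map $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. A matrix $A$, not necessarily symmetric, is *positive definite* if $\langle x,Ax\rangle>0$ for all $x\neq0$.

**Definition 1.2.** A run of an algorithm *fails* if it is infinite and does not converge to a point of $\chi$. An algorithm is *globally convergent* for (1.1) if no run started in $\Lambda$ fails.

For monotone $F$, the method of Solodov and Svaiter [1] searches along a direction $d_k$ for a hyperplane separating $x_k$ from $\chi$, and then projects onto it. Muhammad et al. [2] proposed a spectral variant (SAIS) and a conjugate gradient variant (CGAIS). Both build $d_k$ from the values of $F$ at the inertial points
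$$w_{k+1}:=x_{k+1}+\alpha_k(x_{k+1}-x_k).\tag{1.2}$$
Related inertial spectral methods appear in [3, 4].

Inertia applied to the iterates themselves, as in Polyak's method [5], is known to be able to produce cycles [6]. In [2], however, each step starts from $x_k$, and the distance to every solution decreases whatever the $\alpha_k$ are. This suggests the following question. *Can inertia that enters only the search direction turn a convergent projection method into a nonconvergent one?*

According to [2, Theorem 2.1], it cannot. That theorem rests on the bound [2, (2.18)] for the spectral parameter, which does not follow from the definitions. Recent convergence results, such as [7], enforce a bound of this type by truncation, and an error in the descent estimate of another method is corrected in [8]. We know of no valid convergence analysis, and no counterexample, for the untruncated parameter of [2].

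In this paper, we first find sharp convergence thresholds for unconstrained problems without inertia (Theorem 2.1 and Corollary 3.1). We then show that, with over-relaxation, inertia causes failure on affine problems arbitrarily far below these thresholds. For SAIS this happens for every positive inertial sequence (Theorem 3.2), and for CGAIS it happens for suitable ones (Theorem 3.3). The cause is a cancellation between two consecutive steps, which can be sustained forever. We borrow the Fejér argument of [1], the scaled relative graph of [9], and the interval covering argument of one-dimensional dynamics [10].

Section 2 states the algorithms and proves the convergence results. Section 3 constructs failing runs. Section 4 treats examples with the parameters used in [2], and Section 5 concludes. Norms are Euclidean and arithmetic is exact.

## 2. THE ALGORITHMS AND THEIR CONVERGENCE ANALYSIS

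**Assumption 2.1.** The set $\chi$ is nonempty, and $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

We restate Algorithms 1 and 2 of [2] with stopping tolerance zero, writing $g_k:=F(x_k)$.

---

**Algorithms CGAIS and SAIS**

**Input:** $x_{-1},x_0\in\Lambda$; $\kappa,r>0$; $\gamma\in(0,2)$; $\sigma,\rho\in(0,1)$; $c\ge1$; $\alpha_k\in[0,1]$. Put $w_0:=x_0+\alpha_0(x_0-x_{-1})$.

**Step 1:** Stop if $g_k=0$. For $k=0$, put $\widehat\theta_0:=1$ and $e_0:=0$. For $k\ge1$, put
$$s_k:=w_k-w_{k-1},\qquad z_k:=F(w_k)-F(w_{k-1})+rs_k,$$
$$\theta_k:=1+\frac{\langle s_k,g_k\rangle}{\langle z_k,g_k\rangle}\left(1-\frac{\|z_k\|^2}{\langle s_k,z_k\rangle}\right),\qquad \lambda_k:=\frac{\|s_k\|^2}{\langle s_k,z_k\rangle}.\tag{2.1}$$
Let $\widehat\theta_k:=\lambda_k$ if $\langle z_k,g_k\rangle=0$ or $\theta_k\le0$, and $\widehat\theta_k:=\theta_k$ otherwise. Let
$$e_k:=\frac{\langle z_k,g_k\rangle s_k-\langle s_k,g_k\rangle z_k}{\langle s_k,z_k\rangle}\ \text{ in CGAIS},\qquad e_k:=0\ \text{ in SAIS}.$$

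**Step 2:** Put $d_k:=-\widehat\theta_kg_k+e_k$. Let $\eta_k$ be the largest $\eta\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ with
$$-\langle F(x_k+\eta d_k),d_k\rangle\ge\sigma\eta\|d_k\|^2\|F(x_k+\eta d_k)\|^{1/c}.\tag{2.2}$$

**Step 3:** Put $v_k:=x_k+\eta_kd_k$ and $y_k:=F(v_k)$. Stop if $y_k=0$. Otherwise, put
$$x_{k+1}:=P_\Lambda(x_k-t_ky_k),\qquad t_k:=\gamma\frac{\langle y_k,x_k-v_k\rangle}{\|y_k\|^2},$$
compute $w_{k+1}$ by (1.2), and return to Step 1 with $k+1$ in place of $k$.

---

**Remark 2.1.** The case $s_k=0$ is left undefined in [2]. We then reuse the last pair with $s_j\ne0$, or take $d_k=-g_k$ if there is none. This case never occurs in the runs constructed in Section 3.

**Remark 2.2.** Since $\langle s_k,z_k\rangle\ge r\|s_k\|^2$ and $\|z_k\|\le(L+r)\|s_k\|$, we have
$$\lambda_k\ge\frac1{L+r},\qquad \langle e_k,g_k\rangle=0,\qquad\|e_k\|\le C_0\|g_k\|,\qquad C_0:=\frac{2(L+r)}r.$$
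Hence $\langle g_k,d_k\rangle<0$, the line search terminates, and $t_k>0$. The Cauchy–Schwarz inequality and monotonicity give
$$\|x_{k+1}-x_k\|\le t_k\|y_k\|\le\gamma\eta_k\|d_k\|,\qquad-\langle y_k,d_k\rangle\le\widehat\theta_k\|g_k\|^2.\tag{2.3}$$
For $k\ge1$, (1.2) gives
$$s_{k+1}=(1+\alpha_k)(x_{k+1}-x_k)-\alpha_{k-1}(x_k-x_{k-1}).\tag{2.4}$$

**Lemma 2.1.** *Under Assumption 2.1, a failing run of either algorithm satisfies $\inf_k\|g_k\|>0$, $\eta_k\|d_k\|\to0$ and $\widehat\theta_k\to0$. In particular, $\widehat\theta_k=\theta_k$ for all large $k$.*

*Proof.* For $x^*\in\chi$, monotonicity gives $\langle y_k,x_k-x^*\rangle\ge\langle y_k,x_k-v_k\rangle>0$. Therefore
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma(2-\gamma)\frac{\langle y_k,x_k-v_k\rangle^2}{\|y_k\|^2}.\tag{2.5}$$
Thus $\{x_k\}$ is bounded, and it converges if it has a cluster point in $\chi$. As the run fails, there are constants with $0<\varepsilon\le\|g_k\|\le G$.

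Put $\ell_k:=\eta_k\|d_k\|$. By (2.2) and (2.5),
$$\frac{\sigma\ell_k^2}{(G+L\ell_k)^{1-1/c}}\le\frac{\langle y_k,x_k-v_k\rangle}{\|y_k\|}\to0,$$
so $\ell_k\to0$.

Suppose that $\widehat\theta_k\ge\vartheta>0$ along a subsequence. There $\|d_k\|\ge\vartheta\varepsilon$, so $\eta_k\to0$, and eventually the trial point $v_k':=x_k+\rho^{-1}\eta_kd_k$ was rejected. Hence
$$\frac{\varepsilon\vartheta}{\vartheta+C_0}-\frac{L\ell_k}\rho\le-\frac{\langle F(v_k'),d_k\rangle}{\|d_k\|}<\frac{\sigma\ell_k}{\rho}\|F(v_k')\|^{1/c}\to0,$$
a contradiction. The last assertion follows from $\lambda_k\ge1/(L+r)$. □

The proof that $\widehat\theta_k\to0$ applies to any positive choice of $\widehat\theta_k$. This gives a repair that needs no upper truncation.

**Corollary 2.1.** *Replace the test $\theta_k\le0$ in Step 1 by $\theta_k\le\vartheta$, for a fixed $\vartheta>0$. Then both algorithms are globally convergent under Assumption 2.1.*

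We return to the original algorithms. For $x\ne x'$, put $s:=x-x'$, $z:=F(x)-F(x')+rs$ and
$$a:=\frac{\langle s,z\rangle}{\|s\|^2},\qquad b:=\frac{\|z-as\|}{\|s\|}.$$
The numbers $a\pm ib$ form the scaled relative graph [9] of $F+rI$. The next theorem asks that this graph stay away from the parabola $b^2=a$.

**Theorem 2.1.** *Let Assumption 2.1 hold, let $\Lambda=\mathbb R^n$, and let $\alpha_k=0$ for infinitely many $k$. If $\inf_{x\ne x'}|a-b^2|>0$, then both algorithms are globally convergent. This condition holds if*

(i) *$L^2<r$, or*

(ii) *$F$ is the gradient of a $\mu$-strongly convex function, $\mu\ge0$, and $\sqrt{L+r}-\sqrt{\mu+r}<1$.*

*Proof.* Suppose that a run fails, and let $k\to\infty$ through indices with $\alpha_{k-2}=0$. By (2.4), $s_k$ is a nonzero multiple of $y_{k-1}$. Multiplying $s_k$ and $z_k$ by a common nonzero number changes neither $\theta_k$ nor the associated numbers $a_k,b_k$. We may thus take $s_k=y_{k-1}/\|y_{k-1}\|$.

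By Lemma 2.1 and (2.3), $y_{k-1}-g_k\to0$, so $g_k=\|g_k\|s_k+o(1)$. Since $r\le a_k\le\|z_k\|\le L+r$, formula (2.1) gives
$$\theta_k\langle z_k,g_k\rangle=\|g_k\|\left(a_k+1-\frac{a_k^2+b_k^2}{a_k}\right)+o(1)=\|g_k\|\frac{a_k-b_k^2}{a_k}+o(1).$$
By Lemma 2.1, the left side tends to zero while the right side stays away from zero. This is a contradiction.

In case (i), $a\ge r$ and $b\le L$. In case (ii), put $\mu_r:=\mu+r$ and $L_r:=L+r$. The gradient of a $\mu_r$-strongly convex, $L_r$-smooth function satisfies
$$\|z\|^2+\mu_rL_r\|s\|^2\le(\mu_r+L_r)\langle s,z\rangle$$
by [11, Theorem 2.1.12]. Hence
$$\frac{b^2}a\le\mu_r+L_r-a-\frac{\mu_rL_r}a\le\big(\sqrt{L_r}-\sqrt{\mu_r}\big)^2.\tag{2.6}$$
The right side is less than one and $a\ge r$, so the condition holds. □

## 3. AFFINE EQUATIONS AND NONCONVERGENCE

In this section $F(x)=A(x-x^*)$, where $A$ is monotone and nonsingular and $x^*\in\Lambda$. Put $B:=A+rI$ and $Q(s):=\|Bs\|^2-\langle s,Bs\rangle$. Then $\theta_k=\Theta(g_k,s_k)$, where
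$$\Theta(g,s):=1-\frac{\langle s,g\rangle\,Q(s)}{\langle Bs,g\rangle\langle s,Bs\rangle}.\tag{3.1}$$
This function depends only on the lines spanned by $g$ and $s$.

In an $A$-invariant plane, let $J$ be the rotation by $\pi/2$ and write $Bs=as+bJs$, so that $b$ now carries a sign. Direct calculation gives
$$\Theta(s+\tau Js,s)=\frac{1+b\tau-b^2/a}{a+b\tau},\qquad\text{and}\qquad e_k=-\frac baJg_k\ \text{ in CGAIS},\tag{3.2}$$
with $a,b$ evaluated at $s_k$ in the second formula. If $\Lambda=\mathbb R^n$, a run that starts in a translate of such a plane through $x^*$ remains in it.

We write $h_k:=\eta_k\|d_k\|/\|g_k\|$. This relative step is small far from the solution.

**Lemma 3.1.** *Suppose that $S_k:=\sigma\|g_k\|^{1/c}\ge2\|A\|$ and that $d_k$ is not parallel to $A^{-1}g_k$. Then $y_k\ne0$ and $h_k\le2/S_k$.*

*Proof.* Since $x_k-x^*=A^{-1}g_k$, we have $v_k\ne x^*$, so $y_k\neq0$. Now (2.2) gives $\sigma\eta_k\|d_k\|\le\|y_k\|^{1-1/c}$. As $\|y_k\|\le(1+\|A\|h_k)\|g_k\|$, we obtain $S_kh_k\le1+\|A\|h_k\le1+S_kh_k/2$. □

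The hypothesis on $d_k$ holds if $d_k$ is parallel to $g_k$ and $g_k$ is not an eigenvector. It also holds if $A$ is positive definite and $d_k$ is sufficiently close to being orthogonal to $g_k$.

### 3.1. The thresholds without inertia

For $n=2$, regard $a$ and $b$ as functions of the polar angle $\varphi$ of $s$, and put $\psi(\varphi):=\Theta(s,s)=(a-b^2)/a^2$.

**Theorem 3.1.** *Let $\Lambda=\mathbb R^2$, let $A$ be positive definite, and let $\alpha_k=0$ for all $k$. Suppose that $\psi(\varphi^*)=0$, $b(\varphi^*)>0$, and $\psi>0$ on some interval $(\varphi^*,\varphi^*+\delta_0)$. Then CGAIS fails for a nonempty open set of points $x_0$. If also $\psi'(\varphi^*)=0$ and $\kappa\le1$, the same is true of SAIS.*

*Proof.* Rotate so that $\varphi^*=0$. Let $\varphi_k$ be the angle of $g_k$, and put $\psi_k:=\psi(\varphi_k)$ and $K:=2/\gamma>1$. Consider the open set of starting points with $\delta/2<\varphi_0<\delta$ and $\|g_0\|>R$. We choose first $\delta$ small and then $R$ large. The symbol $o(1)$ denotes quantities that this choice makes arbitrarily small, uniformly in $k$.

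We prove by induction that, for $k\ge1$,
$$0<\varphi_k\le\varphi_{k-1}-\tfrac12b(0)t_{k-1},\qquad0<\theta_k\le K\psi_k,\qquad\|g_k\|\ge R/2,\tag{3.3}$$
and that the lines spanned by $s_k$ and $g_k$ make an angle $o(1)$.

Assume this up to an index $k\ge0$. Since $b(0)\ne0$, the vector $g_k$ is not an eigenvector. By (3.2), $d_k$ is parallel or nearly orthogonal to $g_k$. Lemma 3.1 gives $y_k\neq0$ and $h_k=O(R^{-1/c})$. Now $g_{k+1}=g_k-t_kAy_k$, where $t_k=O(h_k)$, and $s_{k+1}=-t_ky_k$. This proves the assertion about the angle. It also gives
$$\varphi_k-\varphi_{k+1}=(b(0)+o(1))t_k,\qquad\psi_{k+1}=\psi_k+O(h_k),\qquad\theta_{k+1}=\psi_k+O(h_k).\tag{3.4}$$

If $k=0$, then $h_0=o(1)\psi_0$ by the choice of $R$. If $k\ge1$ and the algorithm is CGAIS, then $\|d_k\|/\|g_k\|$ is bounded away from zero, and (2.2) and (2.3) give
$$h_k\le\frac{\theta_k\|g_k\|}{\sigma\|d_k\|\,\|y_k\|^{1/c}}=o(1)\psi_k.$$
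In both cases, (3.4) and $\psi_k=O(\varphi_k)$ yield the first two parts of (3.3) at index $k+1$.

If $k\ge1$ and the algorithm is SAIS, then $h_k=\eta_k\theta_k\le K\psi_k=o(1)\varphi_k$, which gives the first part. The angles of $y_k$ and $g_{k+1}$ are $\varphi_k-(b(0)+o(1))h_k$ and $\varphi_k-\gamma(b(0)+o(1))h_k$. We therefore apply (3.2) with $\tau=(1-\gamma+o(1))b(0)h_k$. At $\varphi=\tau=0$, its derivative in $\tau$ is $b/a$, and $b^2=a$. Since $\psi'=o(1)$ at the angles concerned,
$$\theta_{k+1}=\psi_k+(1-\gamma+o(1))h_k,\qquad\psi_{k+1}=(1+o(1))\psi_k.$$
Up to $o(1)$, the ratio $\theta_{k+1}/\psi_{k+1}$ thus lies between $1$ and $1+(1-\gamma)K=K-1$. Both numbers belong to $(0,K)$, which proves the second part.

Finally, in every case $\sum_{j\le k}t_j\le2\delta/b(0)$ and $\|g_{j+1}\|\ge(1-2\|A\|t_j)\|g_j\|$. Hence $\|g_{k+1}\|\ge R/2$. This completes the induction, and the run fails. □

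**Corollary 3.1.** *Suppose that there are no constraints and that $\alpha_k=0$ for all $k$.*

(i) *If $A$ is symmetric with extreme eigenvalues $0<\mu\le L$, then CGAIS is globally convergent if and only if $\sqrt{L+r}-\sqrt{\mu+r}<1$.*

(ii) *Let $\kappa\le1$, $\mu>0$ and $\sqrt{L+r}-\sqrt{\mu+r}\ge1$. For some symmetric $2\times2$ matrix with spectrum in $[\mu,L]$, each algorithm fails on a nonempty open set.*

(iii) *Let $\kappa\le1$ and $L^2>r$. For some positive definite $2\times2$ matrix with $\|A\|\le L$, each algorithm fails on a nonempty open set.*

*Proof.* (i) Sufficiency is Theorem 2.1. For necessity, work in the plane of two extreme eigenvectors, where $B=\operatorname{diag}(\mu_r,L_r)$. There $b>0$ on $(0,\pi/2)$, and $\psi>0$ at both endpoints. The first inequality in (2.6) is an equality, and so is the second when $a=\sqrt{\mu_rL_r}$. If the threshold condition is violated, $\psi$ therefore has a zero in $(0,\pi/2)$. Apply Theorem 3.1 at the largest one.

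(ii) Take $A=\operatorname{diag}(\mu,L')$ with $\sqrt{L'+r}-\sqrt{\mu+r}=1$. Then $\psi\ge0$, so $\psi'$ vanishes at the zero found in (i).

(iii) Take $A=\operatorname{diag}(\varepsilon,2\varepsilon)+\omega J$ with $\varepsilon>0$ small. Then
$$a=r+\varepsilon(1+\sin^2\varphi),\qquad b=\omega+\varepsilon\sin\varphi\cos\varphi.$$
The minimum of $a-b^2$ over $\varphi$ is positive for $\omega=\sqrt r/2$ and nonpositive for $\omega=\sqrt{r+\varepsilon}$. Choose an intermediate $\omega$ for which it is zero. Then $\|A\|\le L$, $b>0$ and $\psi\ge0$. The term $\cos4\varphi$ in $b^2$ shows that the analytic function $\psi$ is not identically zero. Theorem 3.1 applies at any of its zeros. □

### 3.2. The effect of inertia

Theorem 2.1 works because $s_k$ is nearly parallel to $g_k$. With inertia, the two terms in (2.4) can almost cancel, leaving a vector in a different direction. The following assumption imposes no lower bound on the norm or the condition number of $A$.

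**Assumption 3.1.** The matrix $A$ is monotone, nonsingular and not a multiple of $I$. No eigenvalue $a+ib$ of $B$ with $b\ne0$ satisfies $b^2=a$ or $b^2=a-a^2$.

**Lemma 3.2.** *Let Assumption 3.1 hold, and put $p(\varphi):=\cos\varphi\,g+\sin\varphi\,Ag$. Almost every $g\in\mathbb R^n$ has the following property. The vectors $g$ and $Ag$ are independent, and there is an interval $[\varphi_-,\varphi_+]\subset(0,\pi)$ on which $\langle Bp(\varphi),g\rangle\neq0$ and at whose endpoints $\Theta(g,p(\varphi))$ has opposite signs. Some such $g$ lies in an $A$-invariant plane.*

*Proof.* Put $s^\circ:=\langle g,B^2g\rangle g-\langle g,Bg\rangle Bg$. Then $\langle Bs^\circ,g\rangle=0$, and for $g\neq0$ we have $s^\circ=0$ exactly when $g$ is an eigenvector. Consider the conditions
$$\Theta(g,g)\ne0,\qquad\langle s^\circ,g\rangle\ne0,\qquad Q(s^\circ)\ne0.\tag{3.5}$$
Each says that a homogeneous polynomial in $g$ does not vanish. They therefore hold almost everywhere if they hold at one point.

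There is an invariant plane $V$ on which $B$ is not scalar: use a nonreal eigenvalue, two distinct real eigenvalues, or a Jordan chain. We show that each condition excludes only finitely many lines in $V$.

On $V$ we have $a=a_0+a_1\cos(2\phi+\phi_0)$ and $b=b_0-a_1\sin(2\phi+\phi_0)$, where $\phi$ is the polar angle. The identity $b^2\equiv a$ would force $a_1=0$ and $B|_V=a_0I+b_0J$ with $b_0^2=a_0$, contrary to Assumption 3.1. This settles the first condition.

If $g\in V$ is not an eigenvector, then $s^\circ$ is a nonzero multiple of $B^{-1}Jg$. So the second condition fails only if $g$ or $Jg$ is an eigenvector. For the third, it suffices that $Q\not\equiv0$ on $V$. Otherwise $2B-I$ would be orthogonal on $V$, and the eigenvalues of $B|_V$ would satisfy $b^2=a-a^2$. They would then be real and equal to $1$, giving $B|_V=I$, a contradiction.

Now let (3.5) hold. The function $\langle Bp(\varphi),g\rangle$ has exactly one zero $\varphi^\circ$ in $[0,\pi]$. This zero is simple and interior, and $p(\varphi^\circ)$ is parallel to $s^\circ$. By (3.1), $\Theta(g,p(\varphi))$ tends to $+\infty$ on one side of $\varphi^\circ$ and to $-\infty$ on the other. At both $0$ and $\pi$ it equals $\Theta(g,g)\ne0$. It therefore takes both signs on $(0,\varphi^\circ)$ or on $(\varphi^\circ,\pi)$. □

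We shall use repeatedly that a continuous function on a compact interval, whose range contains a compact interval $W$, maps some compact subinterval exactly onto $W$ [10].

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\gamma\in(1,2)$, and let $\alpha_k>0$ for all $k$. Suppose that the recession cone of $\Lambda$ has nonempty interior. For almost every $u$ in this interior, there are $C,R_0>0$ with the following property. For each $R\ge R_0$, there is $x_{-1}\in\Lambda$ such that the run of SAIS from $x_{-1}$ and $x_0=x^*+Ru$ fails and satisfies*
$$\|F(x_k)-F(x_0)\|\le CR^{-1/c}\|F(x_0)\|\qquad\text{for all }k\ge0.$$

*Proof.* Choose $u$ so that $g:=Au$ is as in Lemma 3.2, and normalize $\|g\|=1$. In the variable $(x-x^*)/R$, the algorithm is unchanged except that $\sigma$ becomes $S:=\sigma R^{1/c}$. Now $x_0=u$, $g_0=g$, and the feasible set contains a fixed ball about $u$. By Lemma 3.1, $h_0\le2/S$. All implied constants below are independent of $k$, of $R$, and of the parameter $\omega$ introduced later.

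Put $q_k:=\alpha_{k-1}/(1+\alpha_k)\in(0,1)$ for $k\ge1$. Fix $\varepsilon\in(0,1/3]$ with $(1+\varepsilon)q_1<1$. We shall construct a run in which
$$1-\varepsilon\le\frac{\kappa\theta_j}{q_jh_{j-1}}\le1+\varepsilon\tag{3.6}$$
for every $j\ge1$.

*Step 1: consequences of (3.6).* Suppose that (3.6) holds for $1\le j\le k$. Since $h_j\le\kappa\theta_j$ and
$$q_1\cdots q_j=\frac{\alpha_0}{1+\alpha_j}\prod_{i=1}^{j-1}\frac{\alpha_i}{1+\alpha_i}\le2^{1-j},$$
we have
$$\kappa\theta_j\le2(2/3)^jh_0,\qquad\kappa\theta_j\le\bar qh_0,\qquad\bar q:=\max\{(1+\varepsilon)q_1,\,8/9\}<1.$$
Hence $\sum_{j\le k}h_j\le5h_0$. By (2.3), for large $R$ the projection is inactive, and for $0\le j\le k$,
$$g_{j+1}=g+O(h_0),\qquad y_j=(I-h_jA)g_j=g+O(h_0),\qquad t_j=\gamma h_j(1+O(h_0)).\tag{3.7}$$

For a trial value with $h:=\eta\widehat\theta_j\le h_0$, test (2.2) reads $Sh\le1+O(h_0)$. The step $h_0$ passed it, so every $h\le\bar qh_0$ passes when $R$ is large. Thus $\eta_j=\kappa$ and $h_j=\kappa\theta_j$ for $1\le j\le k$. In particular, the line search introduces no discontinuity.

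*Step 2: the cancellation.* Let $k\ge1$, and put
$$m_k:=\frac{t_k}{q_kt_{k-1}}=\frac{h_k}{q_kh_{k-1}}\,(1+O(h_0)).$$
By (2.4),
$$s_{k+1}=\alpha_{k-1}t_{k-1}\big[(1-m_k)y_k+(y_{k-1}-y_k)\big].\tag{3.8}$$
Put $\nu_k:=(\gamma-1)h_{k-1}+h_k$. Then $(\gamma-1)(h_{k-1}+h_k)\le\nu_k\le2h_0$, and (3.7) gives
$$y_{k-1}-y_k=A(t_{k-1}y_{k-1}-h_{k-1}g_{k-1}+h_kg_k)=\nu_k\,(Ag+O(h_0)).$$
Consequently, $s_{k+1}$ is a positive multiple of
$$p(\varphi)+O(h_0),\qquad\varphi:=\arg(1-m_k+i\nu_k)\in(0,\pi).\tag{3.9}$$
If the ratio in (3.6) for $j=k$ equals $1-\varepsilon$, then $\varphi=O(h_0)$. If it equals $1+\varepsilon$, then $\varphi=\pi-O(h_0)$.

*Step 3: nested intervals.* The point $x_1$ does not depend on $x_{-1}$, and
$$s_1=(1+\alpha_0)(x_1-x_0)-\alpha_0(x_0-x_{-1}).$$
For $\omega\in I_0:=[0,\pi]$, define $x_{-1}$ by $s_1=h_0p(\omega)$. Then $x_{-1}=u+O(h_0)$ is feasible.

We construct compact intervals $I_0\supset I_1\supset\cdots$. For $k\ge1$ we require that $\theta_1,\dots,\theta_k$ be continuous on $I_k$ and satisfy (3.6), and that the ratio for $j=k$ attain both values $1\pm\varepsilon$.

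Suppose that $I_k$ is given. On it, $s_{k+1}$ is continuous and is a positive multiple of $p(\varphi)+O(h_0)$, where $\varphi$ is continuous and its range contains $[\varphi_-,\varphi_+]$. For $k=0$ take $\varphi=\omega$, and for $k\ge1$ use (3.9). Pass to a subinterval mapped onto $[\varphi_-,\varphi_+]$. There $\theta_{k+1}$ is continuous and
$$\theta_{k+1}=\Theta(g,p(\varphi))+O(h_0).$$
So $\theta_{k+1}$ takes a negative value and a value above a fixed positive constant. Since $q_{k+1}h_k\le h_0$, the range of $\kappa\theta_{k+1}/(q_{k+1}h_k)$ contains $[1-\varepsilon,1+\varepsilon]$ for large $R$. Let $I_{k+1}$ be a subinterval mapped onto this interval.

For $\omega\in\bigcap_kI_k$, the run is infinite and (3.7) holds for all $j$. Since $h_0=O(R^{-1/c})$, the theorem follows. □

In CGAIS, backtracking remains active as $\theta_k\to0$. We deal with this by matching the inertia to $\rho$.

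**Theorem 3.3.** *Let $\Lambda=\mathbb R^n$ and $\gamma\in(1,2)$, and let $A$ be positive definite and satisfy Assumption 3.1. There are arbitrarily small $\alpha_0,\alpha>0$ such that CGAIS, with $\alpha_k=\alpha$ for $k\ge1$, has a failing run.*

*Proof.* Work in the invariant plane of Lemma 3.2, with $\|g\|=1$, and rescale as in the previous proof. The analytic function $\Theta(g,p(\varphi))$ changes sign at an isolated zero $\varphi^*\in(\varphi_-,\varphi_+)$. Let $\beta$ be the value of $b/a$ at $p(\varphi^*)$. Then $\beta\ne0$, since (3.2) gives $\Theta=1/a$ when $b=0$.

We first shrink $[\varphi_-,\varphi_+]$ about $\varphi^*$, then choose a large integer $N$, and finally a large $R$. The symbol $o(1)$ denotes quantities that these choices make arbitrarily small, uniformly in $k$. Let $\Sigma$ be the union of the lines spanned by $p(\varphi)$ for $\varphi\in[\varphi_-,\varphi_+]$.

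By Lemma 3.1, $S\eta_0\le2$. For $k\ge1$, put
$$\bar\eta_k:=\rho^{Nk}\eta_0,\qquad\bar\theta_k:=\rho^{-1/2}S\beta^2\bar\eta_k=O(\rho^{Nk}),\qquad T_k:=\gamma\bar\eta_k\bar\theta_k.$$
Define $\alpha$ by $\alpha/(1+\alpha)=\rho^{2N}$, and put $\alpha_0:=(1+\alpha)T_1/t_0$. Both are $O(\rho^{2N})$, since $t_0=\gamma\eta_0(1+o(1))$. With $q_k$ and $m_k$ defined as before, we have $T_k=q_1\cdots q_kt_0$, and hence
$$t_k/T_k=m_1\cdots m_k.\tag{3.10}$$

Call $k\geq1$ *regular* if $0\neq s_k\in\Sigma$ and $\rho^{1/4}\le\theta_k/\bar\theta_k\le\rho^{-1/4}$. We claim that, if $1,\dots,k$ are regular, then
$$d_k=-\beta Jg+o(1),\qquad\eta_k=\bar\eta_k,\qquad t_k=\gamma\bar\eta_k\theta_k(1+o(1)),\tag{3.11}$$
and that $y_k$ and $g_{k+1}$ equal $g+O(\eta_0)$.

Indeed, by induction $\sum_{j<k}t_j=O(\eta_0)$, so $g_k=g+O(\eta_0)$, and (3.2) gives the formula for $d_k$. By Lemma 3.1, only trial values $\eta=O(1/S)$ can be accepted. For these, (2.2) reads $\theta_k\ge\eta S\beta^2(1+o(1))$. Since
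$$\rho^{-1/4}\le\frac{\theta_k}{S\beta^2\bar\eta_k}\le\rho^{-3/4},$$
the value $\bar\eta_k$ passes and all larger trial values are rejected. The remaining assertions follow from
$$t_k=\gamma\eta_k\,\frac{\theta_k\|g_k\|^2-\eta_k\langle d_k,Ad_k\rangle}{\|y_k\|^2},\qquad\eta_k=O(\theta_k/S).$$

Define $x_{-1}$ by $s_1=\eta_0p(\omega)$ for $\omega\in I_0:=[\varphi_-,\varphi_+]$. We construct nested compact intervals $I_k$ on which:

- the indices $1,\dots,k$ are regular, with $s_j$ and $\theta_j$ continuous;
- $\theta_k/\bar\theta_k$ attains both values $\rho^{\pm1/4}$;
- $|m_j-1|\le C\eta_{j-1}$ for $1\le j<k$, with a fixed constant $C$.

Let $I_k$ be given, with $k\ge1$. By (3.10) and (3.11), $m_k=(1+o(1))\theta_k/\bar\theta_k$. Moreover,
$$y_{k-1}-y_k=A(\eta_{k-1}d_{k-1}+t_{k-1}y_{k-1}-\eta_kd_k)=\eta_{k-1}(f+o(1)),$$
where $f=(\gamma-1)Ag$ for $k=1$ and $f=-\beta AJg$ for $k\ge2$. Neither vector is parallel to $g$; for the second, use $\langle AJg,Jg\rangle>0$.

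By (3.8), $s_{k+1}$ never vanishes on $I_k$, and its direction moves from near $g$ to near $-g$. On some subinterval it therefore stays in $\Sigma$ and joins the two boundary lines. There $|m_k-1|\le C\eta_{k-1}$, because the angle between $\Sigma$ and the line through $g$ is bounded away from zero. For $k=0$, the interval $I_0$ itself gives such a crossing.

On this subinterval, $\theta_{k+1}=\Theta(g,s_{k+1})+O(\eta_0)$ is continuous. By the choice of $N$ and $R$, it takes a negative value and a value exceeding $\rho^{-1/4}\bar\theta_{k+1}$. This yields $I_{k+1}$.

For $\omega\in\bigcap_kI_k$, the run is infinite and $g_k=g+O(\eta_0)$ for all $k$, so it fails. □

**Corollary 3.2.** *Let $A$ be symmetric positive definite, let $\Lambda$ be $\mathbb R^n$ or $\mathbb R^n_+$, let $\gamma\in(1,2)$, and let $\alpha_k>0$ for all $k$. Then SAIS is globally convergent if and only if $A$ is a multiple of $I$.*

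*Proof.* If $B=aI$, then $\widehat\theta_k=1/a$ whenever a secant pair is available, so no run fails by Lemma 2.1. Otherwise Theorem 3.2 applies. □

**Remark 3.1.** The curve $b^2=a-a^2$ cannot be removed from Assumption 3.1. If $2B-I$ is orthogonal, then $Q\equiv0$, so $\theta_k=1$ whenever it is defined, and no run fails.

## 4. EXAMPLES WITH THE PUBLISHED PARAMETERS

The experiments in [2] use $\sigma=10^{-4}$, $r=0.01$, $c=2$, $\gamma=1.99$, $\kappa=1$ and $\alpha_k=(k+1)^{-2}$, with $\rho=0.5$ for CGAIS and $\rho=0.45$ for SAIS.

**Example 4.1.** Test Problem 3.7 of [2] is $Ax=(1,\dots,1)^T$ on $\mathbb R^n_+$, with $A=\operatorname{tridiag}(1,5/2,1)$. Its solution is feasible, because the Jacobi iteration is a contraction of $[0,2/5]^n$ into itself. By Corollary 3.2, SAIS has failing runs on this problem for every $n\ge2$.

The starting points in Section 3 are far from the solution. The next example shows that failure also occurs at an ordinary scale.

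**Example 4.2.** Let $\Lambda=\mathbb R^2_+$ and
$$F(x)=\begin{pmatrix}1&2\\2&5\end{pmatrix}x-\begin{pmatrix}2\\5\end{pmatrix},$$
whose only zero is $(0,1)$. From $x_{-1}=x_0=(5.5,0)$, and for any inertial sequence, both algorithms converge to $(\bar\xi,0)$, where $\bar\xi:=412/105$.

To verify this, note that $g_0=(3.5,6)$ and that the left side of (2.2) is initially $48.25-276.25\eta$. CGAIS accepts $\eta_0=1/8$ and gives $x_1=(4.26\ldots,0)$. SAIS accepts $\eta_0=0.45^3$ and gives $x_1=(4.72\ldots,0)$.

Suppose that all iterates so far lie on the first axis, and that $x_k=(\xi,0)$ with $\bar\xi<\xi\le5$. Then $g_k=(\xi-2)(1,\tau)$ with $1.48\le\tau\le1.67$. The secant vector lies on the axis, so $a=1.01$ and $b=2$. By (3.2),
$$\theta_k=\frac{105}{101}\cdot\frac{\xi-\bar\xi}{(\xi-2)(1.01+2\tau)}\in(0,0.086).\tag{4.1}$$
Since $1.01+2\tau\ge2.2\sqrt{1+\tau^2}$ on this range, we obtain $\gamma\theta_k\|g_k\|<\xi-\bar\xi$.

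For SAIS, $y_k=(I-h_kA)g_k$ with $h_k<0.086$ has positive entries, and (2.3) gives $t_k\|y_k\|\le\gamma\theta_k\|g_k\|$.

For CGAIS, put $\beta:=2/1.01$. Then
$$d_k=(\xi-2)(\beta\tau-\theta_k,\,-\beta-\theta_k\tau),\qquad\langle d_k,Ad_k\rangle\ge\beta^2(\xi-2)^2.$$
Test (2.2) requires $\eta_k\langle d_k,Ad_k\rangle\le\theta_k\|g_k\|^2$, so $\eta_k\le\theta_k(1+\tau^2)/\beta^2\le\theta_k$. Componentwise, $Ad_k\ge-(\xi-2)(1.5,5)$, and hence $y_k\ge0.7g_k$. By (2.3),
$$t_k\|y_k\|\le\gamma\eta_k\theta_k\|g_k\|^2/\|y_k\|\le\gamma\theta_k\|g_k\|.$$

In both cases, $x_{k+1}=(\xi',0)$ with $\bar\xi<\xi'<\xi$. The run therefore fails. Lemma 2.1 gives $\theta_k\to0$, and (4.1) identifies the limit.

## 5. THE CONCLUSION

Inertia confined to the search direction can destroy the convergence of a hyperplane projection method. Consider an unconstrained affine equation whose matrix is symmetric positive definite, nonscalar, and below the threshold of Theorem 2.1, and let $\gamma\in(1,2)$. Then SAIS is globally convergent if $\alpha_k$ vanishes infinitely often, and it is not if $\alpha_k$ never vanishes. The safeguard of Corollary 2.1 restores convergence of both algorithms under the assumptions of [2].

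The failing runs in Theorems 3.2 and 3.3 use specially chosen points $x_{-1}$, and we do not claim that these have positive measure. We have not determined whether Theorem 3.3 holds for every positive inertial sequence, what happens at $L^2=r$, or what the thresholds are in the presence of constraints.
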